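# Fewer Multiplications for the Matrix Product Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m$ be a fixed product of two distinct primes, and let $L(n)=\sqrt{\ln n\,\ln\ln n}$. We compute a 1-a-strong representation modulo $m$ of the product of two $n\times n$ matrices with $\exp((3/2+o(1))L(n))$ multiplications for infinitely many $n$, and with $\exp((3/\sqrt2+o(1))L(n))$ multiplications for all $n$. In the best earlier algorithm the corresponding constant exceeds $3.18$, even if the bound $\omega\le 9/4$ is used. The main step is a new representation of the dot-product, which for infinitely many $n$ lowers the constant $\sqrt2$ of the Frankl–Wilson construction to $1$.

## 1 Introduction

Strassen [Str69] discovered that two $n\times n$ matrices can be multiplied with far fewer than $n^3$ multiplications. Coppersmith and Winograd [CW90] brought the exponent down to $2.376$. The bound $9/4$ was recently proved over the complex numbers [Ope26], and then over every field [ABZ26]. No exact algorithm can have an exponent below 2.

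Grolmusz [Gro03a] studied a relaxed problem modulo a number $m$ that is not a prime power. In a *1-a-strong representation* of the product, additional monomials are allowed, provided that each of them vanishes modulo one of the prime-power components of $m$. For $m$ with two prime divisors he computed such a representation with $n^2\exp(O(L(n)))$ multiplications, where
$$L(n)=\sqrt{\ln n\,\ln\ln n}.$$
In [Gro03b] he removed the factor $n^2$. That algorithm compresses both matrices to size $t\times t$ and multiplies the small matrices, where $t$ is the number of multiplications in a representation of the dot-product of length $n$.

Representations of the dot-product give matching vector families. The best known construction of these (see [Sar26]) is that of Grolmusz [Gro00], which uses the polynomials of Barrington, Beigel and Rudich [BBR94] and is closely related to the graphs of Frankl and Wilson [FW81]. With the most favourable parameters these constructions give $t=\exp((\sqrt2+o(1))L(n))$. This is the constant $1/4$ of the Frankl–Wilson Ramsey bound in another normalization; see also [Alo98, LS09]. We know of no earlier improvement of it for this problem.

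Our main result lowers this constant, and it also lowers the cost of passing from the dot-product to the matrix product. For fixed $m=pq$ with primes $p<q$, the table gives the constant $C$ in the bound $\exp((C+o(1))L(n))$.

| | infinitely many $n$ | all $n$, $p=2$ | all $n$, $p>2$ |
|---|---|---|---|
| dot-product, earlier | $\sqrt2$ | $3/2$ | $(p+1)/\sqrt{2p}$ |
| dot-product, Theorem 6 | $1$ | $\sqrt{3/2}$ | $\sqrt2$ |
| matrix product, earlier | $3.18\ldots$ | $3.375$ | $\frac94(p+1)/\sqrt{2p}$ |
| matrix product, Theorem 7 | $1.5$ | $1.83\ldots$ | $2.12\ldots$ |

The papers [Gro03a, Gro03b] do not specify their constants. We obtained the "earlier" rows by optimizing the parameters (Remark 13) and by using the exponent $9/4$ for the small matrices.

So for two primes the number of multiplications is reduced to a fixed power of the earlier count, and our constants stay bounded as the primes grow. We do not improve the order $L(n)$ of the exponent. For $r\ge3$ prime divisors we improve only the passage to the matrix product: it multiplies the exponent by $(9/4)^{1/r}$ instead of $9/4$.

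In Section 5 we show that bilinear circuits for *0-a-strong* representations have the same exponent as exact multiplication modulo the best prime divisor of $m$. This answers, at the level of exponents, a question of [Gro03a] about the matrix product.

## 2 Preliminaries

Throughout, $m=p_1^{e_1}\cdots p_r^{e_r}$ is fixed and $r\ge2$. The numbers $p_i^{e_i}$ are the *components* of $m$.

**Definition 1 ([Gro03a])** *Let $f$ and $g$ be polynomials over $Z_m$. We call $g$*

- *a 1-a-strong representation of $f$, if each monomial of $f$ has the same coefficient in $g$, and each other coefficient of $g$ is divisible by some component of $m$;*
- *a 0-a-strong representation of $f$, if each coefficient of $g$ agrees with that of $f$ modulo at least one component, and is zero modulo every component where it disagrees.*

*A representation of the matrix product $AB$ consists of a representation of each polynomial $\sum_k a_{ik}b_{kj}$, the variables being the entries of $A$ and $B$.*

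We identify a family of bilinear forms with its three-dimensional array of coefficients, called a tensor. The *rank* of the tensor is the least number of product gates in a bilinear $\Sigma\Pi\Sigma$ circuit computing the forms. As in [Gro03a, Gro03b], multiplications by constants are not counted.

Let $\mathrm{dot}_m(n)$ and $\mathrm{mat}_m(n)$ be the least rank over $Z_m$ of a bilinear 1-a-strong representation of $\sum_{i\le n}x_iy_i$ and of the $n\times n$ matrix product, respectively. Thus $\mathrm{dot}_m(n)$ is the least rank of an $n\times n$ matrix with ones on the diagonal and with each other entry divisible by a component. Subtracting such a matrix from the all-ones matrix gives a matching vector family of size $n$ in dimension $\mathrm{dot}_m(n)+1$.

**Theorem 2 ([Gro03a, Gro03b])** *We have $\mathrm{mat}_m(n)\le \mathrm{dot}_m(n)^3$ and*
$$\ln \mathrm{dot}_m(n)=O\big((\ln n)^{1/r}(\ln\ln n)^{1-1/r}\big).$$

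In the other direction,
$$\mathrm{dot}_m(n^2)\le \mathrm{mat}_m(n).\tag{1}$$
To see this, take a representation of $AB$, and put in row $(i',k)$ and column $(i,k')$ the coefficient of $a_{i'k}b_{k'1}$ in output $(i,1)$. By (1), any constant below 2 in the last row of our table requires an improved dot-product.

**Definition 3** *A test in $h$ variables is a function $H:\{0,1\}^h\to Z_m$ such that $H(1,\ldots,1)=1$ and each other value of $H$ is divisible by some component of $m$.*

We identify a function on $\{0,1\}^h$ with its unique multilinear polynomial.

**Theorem 4 ([BBR94], see also [Gro00])** *There is a constant $\kappa=\kappa(m)$ such that, for all large $k$, some test in $k$ variables has degree at most $\kappa k^{1/r}$.*

For a prime $\pi$, let $\omega_\pi$ be the exponent of the rank of matrix multiplication over the $\pi$-element field. Put $\omega=\max_{\pi\mid m}\omega_\pi$.

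**Theorem 5 ([ABZ26, Theorem 1.1], following [Ope26])** *For every prime $\pi$ we have $\omega_\pi\le 9/4$.*

We use Theorem 5 only to obtain numerical values. From now on, $p^e$ and $q^{e'}$ are any two distinct components of $m$, and
$$c=\min\left\{\sqrt{\frac{e(p+1)}2},\ \frac{\sqrt e+\sqrt{e'}}{\sqrt2}\right\}.$$
Our result for the dot-product is the following.

**Theorem 6** (i) *For infinitely many $n$, $\mathrm{dot}_m(n)\le\exp\big((\sqrt e+o(1))L(n)\big)$.*

(ii) *For all $n$, $\mathrm{dot}_m(n)\le\exp\big((c+o(1))L(n)\big)$.*

Statement (i) means that $\liminf \ln \mathrm{dot}_m(n)/L(n)\le\sqrt e$, and (ii) is the corresponding bound on the upper limit. The main theorem is read in the same way.

**Theorem 7** (i) *For infinitely many $n$,*
$$\mathrm{mat}_m(n)\le\exp\big((\sqrt{e\omega}+o(1))L(n)\big).$$
*If $m=pq$, the constant is at most $3/2$.*

(ii) *For all $n$,*
$$\mathrm{mat}_m(n)\le\exp\big((c\sqrt{\omega}+o(1))L(n)\big).$$
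*If $m=pq$, the constant is at most $3/\sqrt2$. If moreover $p=2$, it is at most $(3/2)^{3/2}$.*

(iii) *If $m$ has $r$ prime divisors and $\kappa$ is any constant for which Theorem 4 holds, then*
$$\ln \mathrm{mat}_m(n)\le\big(\kappa\,(r\omega)^{1/r}+o(1)\big)(\ln n)^{1/r}(\ln\ln n)^{1-1/r}.$$

Theorem 6 and parts (i) and (ii) of Theorem 7 are of interest when $r=2$. In (iii), the method of [Gro03b], with the same tests and fast multiplication of the small matrices, gives the constant $\kappa r^{1/r}\omega$.

## 3 On tests of small cost

Fix an integer $\Lambda\ge1$. The *cost* of a multilinear polynomial $H=\sum_S c_S\prod_{i\in S}z_i$ is
$$\|H\|=\sum_{S:\,c_S\ne0}\Lambda^{|S|}.$$
The cost is subadditive and submultiplicative, and scalar multiplication does not increase it. A function of $s$ variables has cost at most $(1+\Lambda)^s$. If its degree is at most $d$, its cost is also at most $(1+s\Lambda)^d$.

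The next lemma explains the definition. For the identity matrix it is the substitution used in [Gro00].

**Lemma 8** *Let $T$ be a tensor with entries 0 and 1, of rank at most $\Lambda$ over $Z_m$. If $H$ is a test in $h$ variables, then the Kronecker power $T^{\otimes h}$ has a 1-a-strong representation of rank at most $\|H\|$.*

**Proof:** A position of $T^{\otimes h}$ is a sequence $(v_1,\ldots,v_h)$ of positions of $T$. Place the value $H(T(v_1),\ldots,T(v_h))$ there. This value is 1 where $T^{\otimes h}$ has a 1, and it is divisible by a component elsewhere. A monomial $\prod_{i\in S}z_i$ of $H$ contributes a multiple of a Kronecker product of $|S|$ copies of $T$ and $h-|S|$ all-ones tensors. That product has rank at most $\Lambda^{|S|}$. □

The known tests split the variables into blocks and count the blocks that contain a zero. Both primes then pay for the choice of blocks in a monomial, and also for the contents of those blocks. We attach *two* bits to each block instead. One is cheap modulo $p$ and the other is cheap modulo $q$. Each bit is counted with a weight that is a power of the prime for which it is expensive. Modulo that prime, a monomial can then contain only few expensive bits.

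For a prime $\pi$, let $Z_{(\pi)}$ be the ring of rationals with denominator prime to $\pi$. If $y\in Z_{(\pi)}$, then all binomial coefficients $\binom yi$ lie in $Z_{(\pi)}$. If $\pi^g$ is a component and $F$ takes values in $Z_{(\pi)}$, we write $\|F\|_\pi$ for the cost of $F$ reduced modulo $\pi^g$. Put
$$E_d(y)=\prod_{i=1}^d\Big(1-\frac yi\Big)=\sum_{i=0}^d(-1)^i\binom yi=[t^d]\,(1-t)^{y-1},$$
where $[t^d]$ denotes the coefficient of $t^d$. Note that $E_d(0)=1$.

The following two lemmas are the classical ingredients, from [FW81] and [BBR94].

**Lemma 9** *Let $M$ be a power of $p$, and let $w\ge0$ be an integer.*

(i) *Modulo $p$, the number $E_{M-1}(w)$ is 1 if $M\mid w$, and 0 otherwise.*

(ii) *If $0<w\le N$, then $E_{M-1}(w)^e\equiv0\pmod{p^e}$ or $E_{\lfloor N/M\rfloor}(w/M)=0$.*

*The same holds with $q,e'$ in place of $p,e$.*

**Proof:** We have $(1-t)^M\equiv1-t^M\pmod p$, so $E_{M-1}(w)$ modulo $p$ has period $M$. It is 1 at $w=0$ and vanishes at $w=1,\ldots,M-1$. This gives (i), and it gives (ii) when $M\nmid w$. If $M\mid w$, then $w/M$ is a root of $E_{\lfloor N/M\rfloor}$. □

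**Lemma 10** *On a block of at most $s$ variables there are functions $\alpha,\beta$ with values in $\{0,1\}$ such that $\alpha=\beta=0$ holds exactly at the all-ones point, and*
$$\|\alpha\|_p,\ \|\beta\|_q\le(1+s\Lambda)^{m\sqrt s}.$$

**Proof:** Let $w$ be the number of zeros in the block. Let $P_0$ and $Q_0$ be the least powers of $p$ and $q$ exceeding $\sqrt s$. Let $\alpha$ be the indicator of $P_0\nmid w$, and let $\beta$ be that of $Q_0\nmid w$. Since $w<P_0Q_0$, both vanish if and only if $w=0$.

Lemma 9(i) gives
$$\alpha\equiv(1-E_{P_0-1}(w))^{p^{e-1}}\pmod{p^e}.$$
Here $\binom wi$ is the $i$th elementary symmetric polynomial in the quantities $1-z_j$. So $\alpha$ has degree at most $p^{e-1}P_0\le m\sqrt s$ modulo $p^e$. The same argument applies to $\beta$. □

Next we bound the cost of a weighted count.

**Lemma 11** *Let $\pi^g$ be a component of $m$, and let $\chi_1,\ldots,\chi_N:\{0,1\}^h\to\{0,1\}$, where $N\le2h$. Let $J_1,\ldots,J_N\le J$ be powers of $\pi$ (possibly 1), and let $y_i\in J_iZ_{(\pi)}$. Suppose that $\lambda\ge0$ satisfies*
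$$\|\chi_i\|_\pi\le h^{-1/2}\exp(\lambda J_i)\quad\text{for all } i.$$
*Then, for every $d\ge0$,*
$$\Big\|E_d\Big(\sum_i y_i\chi_i\Big)\Big\|_\pi\le\exp\big(\lambda(d+gJ)+2\sqrt h\big).$$

**Proof:** Work in the power series ring $Z_{(\pi)}[[t]]$, and put $R_i=(1-t)^{y_i}-1$. Since $\chi_i$ is 0 or 1, we have $(1-t)^{y_i\chi_i}=1+\chi_iR_i$. Therefore
$$E_d\Big(\sum_i y_i\chi_i\Big)=\sum_{S}\gamma_S\prod_{i\in S}\chi_i,\qquad \gamma_S=[t^d]\,(1-t)^{-1}\prod_{i\in S}R_i .$$

The series $(1-t)^{y_i}$ is the $J_i$th power of a series over $Z_{(\pi)}$ with constant term 1. As $J_i$ is a power of $\pi$, it follows that $R_i=\pi R_i'+t^{J_i}R_i''$ for some series $R_i',R_i''$.

Expand $\prod_{i\in S}R_i$ accordingly. Terms with at least $g$ factors $\pi R_i'$ vanish modulo $\pi^g$. Every other term has order at least $\sum_{i\in S}J_i-gJ$ in $t$. Hence $\gamma_S\equiv0\pmod{\pi^g}$ unless $\sum_{i\in S}J_i\le d+gJ$. The cost is thus at most
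$$\sum_{S:\ \sum_{i\in S}J_i\le d+gJ}\ \prod_{i\in S}\|\chi_i\|_\pi\ \le\ \exp(\lambda(d+gJ))\sum_S h^{-|S|/2}.$$
The last sum is $(1+h^{-1/2})^N\le\exp(2\sqrt h)$. □

**Theorem 12** *Let $\Lambda$ be fixed, and put $\ell=h\ln(1+\Lambda)$. Let $\tau(h)$ be the minimum of $\ln\|H\|$ over all tests $H$ in $h$ variables. Then*
$$\liminf_{h\to\infty}\frac{\tau(h)}{\sqrt{\ell\ln h}}\le\sqrt e,\qquad \limsup_{h\to\infty}\frac{\tau(h)}{\sqrt{\ell\ln h}}\le c.$$

**Proof:** We construct a function $F$ modulo $p^e$ and a function $G$ modulo $q^{e'}$. Both will equal 1 at the all-ones point, and at each other point at least one will vanish. By Chinese remaindering, with the constant 1 modulo any further components, they give a test of cost at most $\|F\|_p+\|G\|_q+1$.

Fix $0<\varepsilon<1$. Implied constants may depend on $m,\Lambda$ and $\varepsilon$. Terms $O(\sqrt h)$ are negligible compared with $\sqrt{\ell\ln h}$. Put
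$$u=\tfrac12\ln h+(\ln h)^{2/3}.$$

For a block length $s=\Theta(\ln h)$, chosen below, split the variables into $k=\lceil h/s\rceil$ blocks of size at most $s$. Let $\alpha_i,\beta_i$ be the functions of Lemma 10 on block $i$, and put
$$\sigma=s\ln(1+\Lambda),\qquad U=\sum_{i=1}^k\alpha_i,\qquad V=\sum_{i=1}^k\beta_i .$$
Then $k=(1+o(1))\ell/\sigma$, and $U=V=0$ exactly at the all-ones point. For large $h$ we have $m\sqrt s\ln(1+s\Lambda)\le(\ln h)^{2/3}$, so Lemma 10 gives
$$\|\alpha_i\|_p,\ \|\beta_i\|_q\le h^{-1/2}\exp(u).\tag{2}$$
The bound for arbitrary functions of $s$ variables gives
$$\|\alpha_i\|_q,\ \|\beta_i\|_p\le\exp(\sigma)\le h^{-1/2}\exp(\sigma+u).\tag{3}$$

*First construction.* Let $P$ be a power of $p$ and $Q$ a power of $q$, with $P\le Q$ and $1<Q=O(1)$. Take
$$s=\lfloor (Q-1)u/\ln(1+\Lambda)\rfloor,$$
so that $\sigma+u\le Qu$ and $ku=(1+o(1))\ell/(Q-1)$. For a power $M$ of $p$, define
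$$W=QU+PV,\qquad D=\lfloor k(P+Q)/M\rfloor,$$
$$F=E_{M-1}(W)^e,\qquad G=E_D(W/M).$$
Since $0\le W\le k(P+Q)$, Lemma 9(ii) shows that $F$ and $G$ have the required values.

Modulo $p^e$, apply Lemma 11 with $J_i=1$ for the $\alpha$'s, with $J_i=P$ for the $\beta$'s, and with $\lambda=Qu/P$. Its hypothesis follows from (2) and (3), because $\lambda\ge u$ and $\lambda P\ge\sigma+u$. Taking the $e$th power, we get
$$\ln\|F\|_p\le e\,\frac QP\,Mu+O(\sqrt h).\tag{4}$$

Modulo $q^{e'}$, the weights are $Q/M$ and $P/M$, and $M$ is a unit of $Z_{(q)}$. Apply Lemma 11 with $J_i=Q$ for the $\alpha$'s, with $J_i=1$ for the $\beta$'s, and with $\lambda=u$. The hypothesis again follows from (2) and (3), and we get
$$\ln\|G\|_q\le Du+O(\sqrt h)\le(1+o(1))\,\frac{P+Q}{Q-1}\cdot\frac{\ell}{M}+O(\sqrt h).\tag{5}$$

Now we choose $P,Q$ and $M$. Since $\ln p/\ln q$ is irrational, the ratios $Q/P$ are dense in the positive reals, even if $Q$ is required to be large. (Nearly equal powers of two primes are also used in [LS09].) So there is a finite set of pairs $(P,Q)$, all with $Q/(Q-1)\le1+\varepsilon$, such that every $\rho\in[1,p]$ satisfies
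$$\rho\le Q/P\le(1+\varepsilon)\rho$$
for one of them.

Let $C$ be a number for which $\rho=C/(eMu)$ lies in $[1,p]$, and use the corresponding pair. Then $(P+Q)/(Q-1)\le(1+\varepsilon)(1+1/\rho)$, so (4) and (5) give
$$\tau(h)\le(1+\varepsilon+o(1))\max\Big\{C,\ \frac{(1+\rho)\,e\ell u}{C}\Big\}+O(\sqrt h).\tag{6}$$

For each large power $M$ of $p$ there is an $h$ with $2\ell/u=(1+o(1))eM^2$. Indeed, $\ell/u$ tends to infinity with $h$, and the ratio of its consecutive values tends to 1. For this $h$ take $C=eMu$, so that $\rho=1$. Both terms of the maximum in (6) are then
$$(1+o(1))\sqrt{2e\ell u}=(1+o(1))\sqrt{e\ell\ln h}.$$
Letting $\varepsilon\to0$ proves the first assertion.

For an arbitrary large $h$, take $C=\sqrt{(p+1)e\ell u}$, and let $M$ be the largest power of $p$ with $eMu\le C$. Then $\rho\in[1,p)$, and the maximum in (6) equals $C$. So the upper limit is at most $\sqrt{e(p+1)/2}$.

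*Second construction.* Here we test $U$ and $V$ separately. This lets the block length absorb the gaps between consecutive prime powers. Put $Y=\sqrt{\ell u}$.

Call a power $M$ of $p$ suitable if some power $M'$ of $q$ satisfies
$$M\sqrt e\le M'\sqrt{e'}\le(1+\varepsilon)M\sqrt e.$$
An orbit of an irrational rotation of the circle visits any given interval with bounded gaps. Hence the exponents of the suitable powers have bounded gaps. As $Y/u\to\infty$, for every large $h$ we can therefore choose a suitable $M$ with
$$\frac u\varepsilon\le\frac{Y}{M\sqrt e}=O(u).$$
Let $s$ be the largest integer for which $\sigma\le Y/(M\sqrt e)$. Then $s=\Theta(\ln h)$, and
$$M(\sigma+u)\le(1+\varepsilon)Y/\sqrt e,\qquad ku=(1+o(1))M\sqrt e\,Y.\tag{7}$$

Define
$$F=E_{M-1}(V)^e\,E_{\lfloor k/M'\rfloor}(U/M'),\qquad G=E_{M'-1}(U)^{e'}\,E_{\lfloor k/M\rfloor}(V/M).$$
Both equal 1 when $U=V=0$. If $U>0$ or $V>0$, one of them vanishes by Lemma 9(ii).

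Apply Lemma 11 to each factor, with all $J_i=1$. For the first factors take $\lambda=\sigma+u$, as (3) allows. For the second factors take $\lambda=u$, as (2) allows. Using (7), we obtain
$$\ln\|F\|_p\le eM(\sigma+u)+\frac{ku}{M'}+O(\sqrt h)\le\big((1+\varepsilon)\sqrt e+\sqrt{e'}+o(1)\big)Y,$$
$$\ln\|G\|_q\le e'M'(\sigma+u)+\frac{ku}{M}+O(\sqrt h)\le\big((1+\varepsilon)^2\sqrt{e'}+\sqrt e+o(1)\big)Y.$$
Since $Y=(1+o(1))\sqrt{(\ell\ln h)/2}$, letting $\varepsilon\to0$ shows that the upper limit is at most $(\sqrt e+\sqrt{e'})/\sqrt2$. □

**Remark 13** For comparison, let $m=pq$ with $p<q$. The classical test has $M^2-1$ blocks, where $M$ is a power of $p$ or $q$, and applies Lemma 9 to the number of blocks containing a zero. Counting its monomials gives the bound $(1+o(1))(Mu+\ell/M)$ on the logarithm of the cost. At best, $Mu+\ell/M$ equals $2\sqrt{\ell u}$. When the ideal $M$ lies geometrically halfway between available powers of ratio $p$, it equals $(\sqrt p+1/\sqrt p)\sqrt{\ell u}$. These values give the first row of the table. Our first construction reaches $\sqrt{2\ell u}$.

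## 4 The dot-product and the matrix product

**Proof of Theorem 6:** Fix $K\ge2$, let $T$ be the dot-product of length $K$, and put $\Lambda=K$. With $h=\lceil\log_Kn\rceil$, the tensor $T^{\otimes h}$ is the dot-product of length $K^h\ge n$. Setting the unused variables to zero preserves 1-a-strong representations, so Lemma 8 gives $\ln\mathrm{dot}_m(n)\le\tau(h)$. Moreover,
$$\ell=(1+o(1))\frac{\ln(1+\Lambda)}{\ln K}\,\ln n,\qquad \ln h=(1+o(1))\ln\ln n.\tag{8}$$
Apply Theorem 12, taking $n=K^h$ for part (i). Then let $K\to\infty$. □

For the matrix product we need a standard lifting fact.

**Lemma 14** *For a fixed prime power $\pi^g$, the exact $n\times n$ matrix product has rank at most $n^{\omega_\pi+o(1)}$ over $Z_{\pi^g}$. Consequently, its rank over $Z_m$ is at most $n^{\omega+o(1)}$.*

**Proof:** Given $\varepsilon>0$, choose $K\ge2$ such that the $K\times K$ product tensor $T$ has rank $R\le K^{\omega_\pi+\varepsilon}$ modulo $\pi$. Over the integers, $T=T'+\pi T''$, where $T'$ has rank at most $R$ and $T''$ has rank at most $K^6$.

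Modulo $\pi^g$, only the terms of $(T'+\pi T'')^{\otimes j}$ with fewer than $g$ factors $T''$ survive. So $T^{\otimes j}$, which is the $K^j\times K^j$ product, has rank at most $(j+1)^gK^{6g}R^j$. Padding $n$ to a power of $K$ proves the first claim. Chinese remaindering proves the second. □

**Proof of Theorem 7:** Fix $\varepsilon>0$. By Lemma 14 there is a $K\ge2$ such that the $K\times K$ product tensor $T$ has rank $\Lambda$ over $Z_m$, with $1+\Lambda\le K^{\omega+\varepsilon}$.

Put $h=\lceil\log_Kn\rceil$. Apply Lemma 8, set the unused variables to zero, and discard the unused outputs. This gives $\ln\mathrm{mat}_m(n)\le\tau(h)$. Formula (8) holds here too, so
$$\ell\le(\omega+\varepsilon+o(1))\ln n.$$
Parts (i) and (ii) follow from Theorem 12 as $\varepsilon\to0$, again with $n=K^h$ in (i). The numerical values follow from Theorem 5.

For (iii), split the $h$ variables into $k=\lceil r\ell/\ln h\rceil$ blocks of size at most $\lceil h/k\rceil$. Take a test in $k$ variables of degree at most $d=\lfloor\kappa k^{1/r}\rfloor$, and replace its $i$th variable by the product of the variables in block $i$. The result is a test in $h$ variables. It has at most $(3k/d)^d$ monomials, each of degree at most $d\lceil h/k\rceil$. Now
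$$\ln(3k/d)=(1-1/r+o(1))\ln h,\qquad \lceil h/k\rceil\ln\Lambda\le(1/r+o(1))\ln h.$$
Hence
$$\tau(h)\le(1+o(1))\,d\ln h\le(\kappa+o(1))(r\ell)^{1/r}(\ln h)^{1-1/r},$$
and (iii) follows as $\varepsilon\to0$. □

## 5 On 0-a-strong representations

It was asked in [Gro03a] whether 0-a-strong representations of the matrix product can also be computed faster than the exact product. We show that the exponent cannot be lowered below the best exponent modulo a prime divisor of $m$. The statement is in the spirit of Schönhage's theorem on partial matrix multiplication [Sch81], and it is a short deduction from the separation inequality behind Theorem 5.

We use the following facts about Strassen's spectral points [Str88]. They are Theorem 4.2 and Lemma 4.6 of [ABZ26], the latter applied to each of the three groups of variables. Over the $\pi$-element field there are a function $\phi$ on trilinear forms and numbers $\theta_1,\theta_2,\theta_3\ge0$ with sum $\omega_\pi$, such that:

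- $\phi$ is nonnegative, is at most the rank, equals 1 on a single monomial, and does not increase when variables are set to zero.
- If the forms $T_1,\ldots,T_t$ share variables only in the $i$th group, and $\theta_i>0$, then
$$\phi(T_1+\cdots+T_t)^{1/\theta_i}\ge\sum_j\phi(T_j)^{1/\theta_i}.$$

In particular, for such forms,
$$\phi(T_1+\cdots+T_t)\ge t^{\theta_i}\min_j\phi(T_j).\tag{9}$$
By monotonicity, (9) also holds when $\theta_i=0$.

**Theorem 15** *The least rank of a bilinear 0-a-strong representation modulo $m$ of the $n\times n$ matrix product is $n^{\omega_*+o(1)}$, where $\omega_*=\min_{\pi\mid m}\omega_\pi$.*

**Proof:** For the upper bound, compute the product exactly modulo the best component, using Lemma 14, and take zero modulo the others.

For the lower bound, reduce a representation modulo a prime $\pi\mid m$. By Definition 1, its trilinear form becomes
$$T_S=\sum_{(i,j,k)\in S}a_{ik}b_{kj}c_{ij}$$
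for some $S\subseteq\{1,\ldots,n\}^3$. The sets belonging to the $r$ primes cover all triples, so we may choose $\pi$ with $|S|\ge n^3/r$.

Put $\nu=n/(3r)$. Call a pair $(i,j)$ good if it extends to at least $\nu$ triples of $S$. Call $i$ good if it is the first member of at least $\nu$ good pairs. There are at least $\nu$ good indices $i$, since otherwise $|S|<3\nu n^2=n^3/r$.

We apply (9) three times. For a good pair $(i,j)$, the terms with different $k$ share only the variable $c_{ij}$, so their sum has $\phi$-value at least $\nu^{\theta_3}$. For a good $i$, the sums with different $j$ share only $a$-variables, so their total has $\phi$-value at least $\nu^{\theta_1+\theta_3}$. Finally, the totals with different $i$ share only $b$-variables.

At each step the summands that are not good can be removed by setting their own variables to zero. Thus the rank is at least $\phi(T_S)\ge(n/3r)^{\omega_\pi}$. □

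## 6 Open problems

The main remaining question is whether $\ln\mathrm{mat}_6(n)=o(L(n))$. By Theorem 2 and (1), this is equivalent to the same question for the dot-product. We also do not know whether the constant of Theorem 6(i) can be attained for all $n$, or whether the weighted count of Section 3 has a useful analogue for three or more primes.
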